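\documentclass[12pt]{article}

\usepackage{amsmath,amssymb}

\title{The Best Graph for Total-Variation Regression in the Plane}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\begin{titlepage}
\thispagestyle{empty}
\maketitle

\begin{abstract}
Total-variation regression of scattered data begins with the choice of a graph. We ask how accurate the best choice can be. The $n$ design points are uniform on a disc, the noise is Gaussian with fixed variance, and the observations have equal weights. The graph and its smoothing parameters, one for each edge, may depend on the design in any way, but not on the responses.

Consider all graphs on the observations with at most $n^{1+\gamma}$ edges, where $0<\gamma\le1$. For piecewise constant images with $C^2$ outlines, the smallest worst-case mean squared error is $n^{-\min\{(1+\gamma)/2,\,4/7\}}$, up to a logarithmic factor. For binary images of this kind, the smallest worst-case proportion of observations misclassified by thresholding the estimate has exact order $n^{-\min\{(1+\gamma)/2,\,2/3\}}$. Both rates are attained by unions of paths that run along thin strips.

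The lower bound $n^{-4/7}$ survives the addition of any number of edges and dummy vertices. It also holds for $C^2$ surfaces, where local linear smoothing has the rate $n^{-2/3}$.
\end{abstract}
\end{titlepage}

\section{Introduction}
Observations scattered over a planar region do not come with a graph. Before smoothing them by penalizing differences along edges, we have to decide which pairs to join and how strongly. Kovac and Smith (2009) formulate this kind of regression so that all such decisions are left open. They allow any graph, a separate smoothing parameter on every edge, and extra vertices that carry no data. This article determines how much accuracy that freedom can buy.

Our model is
\begin{displaymath}
y_i=f_i+\sigma z_i,\qquad f_i=f(x_i),\qquad i=1,\ldots,n.
\end{displaymath}
The design points $x_i$ are uniform on the unit disc $\Omega$, the $z_i$ are standard Gaussian, all of these variables are independent, and $\sigma>0$ is fixed. Given a finite graph $(\V,\mathcal{E})$ with $\V\supseteq\{1,\ldots,n\}$, the estimate $\hat f$ minimises
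\begin{displaymath}
Q(g):=\frac12\sum_{i\in\V}w_i(g_i-y_i)^2+J(g),\qquad
J(g):=\sum_{(i,j)\in\mathcal{E}}\lambda_{i,j}|g_i-g_j|.
\end{displaymath}
Unless we say otherwise, $w_i=1$ at the observations. Any further vertices are \emph{dummy vertices} and have $w_i=0$. The estimate is unique at the observations.

We call a graph, together with its parameters $\lambda_{i,j}>0$, \emph{admissible} if it is a measurable function of the design. It may be tailored to $n$, to $\sigma$ and to the class of signals, but it may not depend on the responses. Nothing is assumed about the lengths or the arrangement of its edges.

We measure accuracy by the mean squared error and, when $f$ takes the values $0$ and $1$, by the proportion of observations on the wrong side of a level $t$:
\begin{displaymath}
R(f)=\frac1n\,\E\sum_{i=1}^n(\hat f_i-f_i)^2,\qquad
L_t(f)=\frac1n\,\E\,\#\bigl\{i\le n:\one\{\hat f_i>t\}\ne f_i\bigr\}.
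\end{displaymath}
The expectations are over both design and noise.

Take the piecewise constant images with $C^2$ outlines defined below, and admissible graphs with no dummy vertices and at most $nD$ edges, where $(\log n)^2\le D\le n$. We prove that the smallest worst-case errors are of order
\begin{displaymath}
\max\{(nD)^{-1/2},n^{-4/7}\}\ \mbox{ for }R,\qquad
\max\{(nD)^{-1/2},n^{-2/3}\}\ \mbox{ for }L_{1/2},
\end{displaymath}
the first up to a logarithmic factor and the second up to a constant. The term $n^{-2/3}$ limits every estimator. The other two terms are limits of the method, and the main task is to prove them for all graphs at once.

\subsection{Motivating examples}
The first example is an image made of areas of solid colour with curved outlines. We call a set $G\subseteq\Omega$ \emph{$M$-regular} if $G=\{b>0\}$ for a $C^2$ function $b$ on the disc $\{|x|<2\}$ such that
\begin{equation}\label{eq:regular}
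|\nabla b|\le\tfrac12\ \mbox{ and }\ \|\nabla^2b\|\le1\ \mbox{ everywhere},\qquad b+|\nabla b|\ge1/M\ \mbox{ on }G.
\end{equation}
This is a uniform way of saying that $G$ has a $C^2$ boundary. Corners are excluded. Let $\mathcal{F}_M$ consist of the functions $f:\Omega\to[0,1]$ that are constant on each of at most $M$ disjoint $M$-regular sets, which cover $\Omega$ up to a null set. Let $\mathcal{B}_M$ consist of the members of $\mathcal{F}_M$ with values in $\{0,1\}$.

The second example is a smooth surface, as in the comparison with kernel smoothing made by Kovac and Smith (2009). Let $\mathcal{S}_M$ consist of the functions on $\Omega$ whose derivatives of orders $0$, $1$ and $2$ are bounded by $M$.

Throughout, $M$ is fixed and exceeds a suitable absolute constant. The letters $c$ and $C$ denote positive constants that depend only on $M$ and $\sigma$ and may change from line to line. All results are asserted for $n\ge n_0(M,\sigma)$.

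\subsection{Review of existing results}
Total-variation denoising of images goes back to Rudin et al.\ (1992). Its statistical theory has mostly been developed for a given graph. On the square grid, H\"utter and Rigollet (2016) obtain the rate $n^{-1/2}$, up to logarithms, for signals of bounded variation, and Sadhanala et al.\ (2016) give the corresponding minimax lower bound. For scattered data the same rate is obtained on nearest-neighbour graphs by Madrid Padilla et al.\ (2020), and on the Delaunay graph by Hu et al.\ (2022). These last two papers are the closest to our setting. Faster rates are known on the grid when all outlines are parallel to the axes (Chatterjee and Goswami 2021; Zhang 2026). We know of no earlier lower bound that separates this estimator from the minimax rate on every graph.

For $C^2$ outlines the minimax rate is $n^{-2/3}$ (Korostelev and Tsybakov 1993). Wedgelets (Donoho 1999) and curvelets (Cand\`es and Donoho 2004) approach it by resolving many orientations at each location. Arias-Castro et al.\ (2012) and Maleki et al.\ (2013) study how the neighbourhoods used by nonlocal means affect its accuracy at outlines.

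We borrow several ideas. The description of level sets as minimum cuts is standard (Chambolle and Darbon 2009), and Chan and Esedo\=glu (2005) relate nested families of cuts to a problem with $L_1$ fidelity. Our graphs use many directions, like those of Boykov and Kolmogorov (2003), and the finest of them has the parabolic scaling of curvelets. Pairs of opposite perturbations are familiar from Pfister (1981), and the balance between noise and boundary length from Imry and Ma (1975).

\section{Limits for Every Graph}
This section states two lower bounds. Their proofs, like all others, are collected in the Appendix.

\subsection{Graphs of any size}

\begin{theorem}\label{theorem:one}
For every admissible graph, with any number of edges and dummy vertices,
\begin{displaymath}
\sup_{f\in\mathcal{B}_M}R(f)\ge c\,n^{-4/7}
\qquad\mbox{and}\qquad
\sup_{f\in\mathcal{S}_M}R(f)\ge c\,n^{-4/7}.
\end{displaymath}
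\end{theorem}

An arbitrary graph has no useful geometry, and a dummy vertex does not even have a position. The proof uses the estimates for two slightly different signals as a pair of coordinates on $\V$. Let $g^+$ and $g^-$ be any two functions on $\V$, with average $\bar g$, and suppose that
\begin{equation}\label{eq:lipschitz}
|\psi_i-\psi_j|\le\tfrac12\bigl(|g_i^+-g_j^+|+|g_i^--g_j^-|\bigr)\quad\mbox{for all }i,j\in\V.
\end{equation}
Applying the identity $|\alpha+\beta|+|\alpha-\beta|=2\max(|\alpha|,|\beta|)$ on each edge gives
\begin{equation}\label{eq:exchange}
J(\bar g+\psi)+J(\bar g-\psi)\le J(g^+)+J(g^-).
\end{equation}
Thus a rough perturbation $\psi$, which can follow the noise, costs no more than the perturbation $(g^+-g^-)/2$, which merely tilts the level lines.

The exponent arises as follows. If the risk is $r$, then convexity shows that a typical tilt through an angle $\theta$ costs at most $Cn\sqrt r\,\theta^2$. For images, a tilt with $\theta=nh^2$ allows individual observations to be displaced by $h$, and this gains about $nh$ from the noise once $h$ is a large multiple of $r$. Comparing the two quantities forces $r\ge cn^{-4/7}$.

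\subsection{Graphs with few edges}

\begin{theorem}\label{theorem:two}
Let $1\le D\le n$. For every admissible graph with no dummy vertices and at most $nD$ edges, and for every level $t$,
\begin{displaymath}
\sup_{f\in\mathcal{B}_M}L_t(f)\ge c\,(nD)^{-1/2}
\qquad\mbox{and}\qquad
\sup_{f\in\mathcal{B}_M}R(f)\ge c\,(nD)^{-1/2}.
\end{displaymath}
This remains true if the level $t$ and the weights $w_i>0$ are arbitrary functions of the design.
\end{theorem}

Only the total number of edges is restricted, so vertices of very high degree are allowed. In the proof an outline sweeps across the design. Because of the noise, many vertices leave the level set at the same moment as one of their neighbours. This can be close to the correct moment only if many edges are nearly parallel to the outline, and a sparse graph cannot provide such edges in every direction.

\section{Strip Graphs}

\subsection{Construction}
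Fix an integer $D$, a width $h$, a lag $q\in\{1,2\}$ and a number $\lambda>0$. For each of the directions
\begin{displaymath}
v=\bigl(\cos(\pi m/D),\sin(\pi m/D)\bigr),\qquad m=0,\ldots,D-1,
\end{displaymath}
divide the plane into strips of width $h$ parallel to $v$. Sort the design points in each strip by $v\cdot x_i$, and join every point to its $q$th successor by an edge with parameter $\lambda$. If a pair is joined in several directions, add the parameters. We call the result a \emph{strip graph}. It is admissible and has no dummy vertices and at most $nD$ edges.

Each strip carries $q$ paths, which we call \emph{chains}. The penalty is therefore a sum of one-dimensional total variations of the kind studied by Davies and Kovac (2001). Taking $q=2$ makes very short edges rare, which saves a logarithm in part (a) below.

\begin{theorem}\label{theorem:three}
\emph{(a)} Let $(\log n)^2\le D\le n^{1/3}$. Take the strip graph with $h=(nD)^{-1/2}$, $q=2$ and $\lambda$ equal to a suitable constant that depends only on $M$. Then
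\begin{displaymath}
\sup_{f\in\mathcal{B}_M}L_{1/2}(f)\le C\,(nD)^{-1/2}.
\end{displaymath}
\emph{(b)} Let $(\log n)^2\le D\le n^{1/7}$. Take the strip graph with $h=(nD)^{-1/2}\log n$, $q=1$ and $\lambda=(\log n)^3$. Then
\begin{displaymath}
\sup_{f\in\mathcal{F}_M}R(f)\le C\,(\log n)^8\,(nD)^{-1/2}.
\end{displaymath}
\end{theorem}

\subsection{Accuracy against size}
Let $R^*(n,D)$ and $L^*(n,D)$ be the infima of $\sup_{\mathcal{F}_M}R$ and $\sup_{\mathcal{B}_M}L_{1/2}$ over admissible graphs with no dummy vertices and at most $nD$ edges.

\begin{corollary}\label{corollary:one}
For integers $D$ with $(\log n)^2\le D\le n$,
\begin{displaymath}
c\le\frac{R^*(n,D)}{\max\{(nD)^{-1/2},n^{-4/7}\}}\le C(\log n)^8,
\qquad
c\le\frac{L^*(n,D)}{\max\{(nD)^{-1/2},n^{-2/3}\}}\le C.
\end{displaymath}
\end{corollary}

So extra edges improve the exponent of the mean squared error until there are $n^{8/7}$ of them. They improve the location of outlines until there are $n^{4/3}$.

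\section{Examples}

\subsection{The Delaunay triangulation}
A planar graph has fewer than $3n$ edges. By Theorem~\ref{theorem:two}, no weights and smoothing parameters chosen from the design can give the Delaunay triangulation a rate better than $n^{-1/2}$ on $\mathcal{B}_M$. Up to logarithms, this is the rate that Hu et al.\ (2022) obtain under bounded variation alone. Strip graphs improve on it by a factor $n^{1/14}$ in mean squared error, again up to logarithms, and by a factor $n^{1/6}$ in misclassification.

\subsection{Dummy vertices}
Kovac and Smith (2009) improve the estimate of a baseline by adding one dummy vertex. One could go much further, for instance by embedding the observations in an arbitrarily fine lattice of dummy vertices with an arbitrary neighbourhood system. Theorems~\ref{theorem:one} and~\ref{theorem:three} show that, in worst-case mean squared error over $\mathcal{F}_M$, no admissible construction of this kind beats a strip graph by more than a logarithmic factor. We do not know whether dummy vertices can reduce the number of edges that is needed.

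\subsection{Comparison with kernel smoothing}
Local linear smoothing has the rate $n^{-2/3}$ on $\mathcal{S}_M$ (Stone 1982). By Theorem~\ref{theorem:one}, every admissible graph is worse by a factor of order at least $n^{2/21}$. We do not claim that $n^{-4/7}$ can be attained on this class. There is no conflict with the simulation of Kovac and Smith (2009), which concerns spurious extreme values.

Theorem~\ref{theorem:one} is about the minimiser of $Q$ itself, and Theorem~\ref{theorem:three}(a) shows that further processing can do better. Our lower bounds also leave open what can be achieved with parameters chosen from the responses, as in local squeezing.

\appendix
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}
\section{Appendix: Proofs}

\subsection{Level sets and test signals}
For $S\subseteq\V$ write $J(S)$ for the value of $J$ at the indicator of $S$, and put
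\begin{displaymath}
F_t(S)=J(S)-\sum_{i\in S}w_i(y_i-t).
\end{displaymath}
The following facts are well known.

\begin{lemma}\label{lemma:levels}
The set $\{\hat f>t\}$ minimises $F_t$. Every minimiser $S$ satisfies $J(S)=\sum_{i\in S}w_i(y_i-\hat f_i)$, and agrees with $\{\hat f>t\}$ at each vertex where $w_i>0$ and $\hat f_i\ne t$. There is a smallest minimiser, and it increases with $y$. If all weights are positive, it is $\{\hat f>t\}$.
\end{lemma}

\noindent\emph{Proof.}
Optimality gives $w_i(y_i-\hat f_i)=\sum_{j\sim i}\lambda_{i,j}c_{i,j}$, where $c_{i,j}=-c_{j,i}\in[-1,1]$ equals $\mathrm{sign}(\hat f_i-\hat f_j)$ whenever the two values differ. Summing over $S$ shows that the bracket in
\begin{displaymath}
F_t(S)=\Bigl[J(S)-\sum_{i\in S}w_i(y_i-\hat f_i)\Bigr]-\sum_{i\in S}w_i(\hat f_i-t)
\end{displaymath}
is non-negative, and is zero for $S=\{\hat f>t\}$. That set minimises both terms, so every minimiser does. Next, the function $J$ is submodular:
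\begin{equation}\label{eq:submodular}
J(S\cup S')+J(S\cap S')\le J(S)+J(S').
\end{equation}
Hence, if $S$ and $S'$ are minimisers for data $y\ge y'$, then $S\cap S'$ is a minimiser for $y'$. The remaining claims follow. \hfill$\Box$

\medskip
Both lower bounds use one family of signals. Let $P_0(x)=2-4|x|^2$. Fix a smooth function $\chi$ with values in $[0,1]$ that equals $1$ on $\{1/4\le P_0\le3/4\}$ and vanishes outside $\{1/8<P_0<7/8\}$. For $a\in\mathbb{R}^2$ with $|a|\le a_0$, and $0<u<1$, define
\begin{displaymath}
P_a(x)=P_0(x)+\chi(x)\,a\cdot x,\qquad f^{a,u}=\one\{P_a>u\}.
\end{displaymath}
Here $a_0\le1/32$ is an absolute constant, small enough that $|\nabla P_a|\ge1$ on $\{0\le P_a\le1\}$. Then $P_a\in\mathcal{S}_M$. Also $f^{a,u}\in\mathcal{B}_M$, as we see by taking $b$ in (\ref{eq:regular}) to be a small multiple of $P_a-u$ or of $(u-P_a)(1-|x|^2)$.

Write $\bar P_a$ for the truncation of $P_a$ to $[0,1]$. We have $\bar P_a=\bar P_0+\chi\,a\cdot x$, so both $P_a$ and $\bar P_a$ are affine in $a$.

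\subsection{Proof of Theorem~\ref{theorem:one}}
Write $x=(x^{(1)},x^{(2)})$. In this proof $a$ is a scalar and stands for $(a,0)$. We treat the two claims together, setting
\begin{displaymath}
\begin{array}{llll}
\mbox{for images:} & p_a=\bar P_a, & \rho(e)=|e|/2, & \mathcal{D}=[0,1]^{\V},\\
\mbox{for surfaces:} & p_a=P_a, & \rho(e)=e^2/2, & \mathcal{D}=\mathbb{R}^{\V}.
\end{array}
\end{displaymath}
Let $r=\varepsilon n^{-4/7}$ be the supremum of $R$ over the signals $f^{a,u}$ in the first case, and over the signals $P_a$ in the second. We may assume $\varepsilon\le1$, and must show that $\varepsilon\ge c$. Norms and inner products of vectors are taken over the observations only.

\subsubsection{A convex value function}
Define
\begin{displaymath}
H_a(g;z)=\sum_{i=1}^n\Bigl\{\rho\bigl(g_i-p_a(x_i)\bigr)-\sigma z_i\bigl(g_i-p_a(x_i)\bigr)\Bigr\}+J(g),
\quad
V(a)=\E\min_{g\in\mathcal{D}}H_a(g;z).
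\end{displaymath}
Since $H_a(g;z)$ is jointly convex in $(a,g)$, the function $V$ is convex. We claim that there are minimisers $g^a$ for which
\begin{equation}\label{eq:accurate}
\E\|g^a-p_a\|_1\le4nr\ \mbox{ (images)},\qquad
\E\|g^a-p_a\|_2^2\le nr\ \mbox{ (surfaces)},
\end{equation}
and that $|V(a)|\le Cn\sqrt r$ in both cases.

For surfaces, take $g^a$ to be the estimate $\hat f$ for the signal $f=P_a$. Homogeneity of $J$ gives $J(\hat f)=\langle y-\hat f,\hat f\rangle$. With $e=\hat f-f$, the minimum of $H_a$ is therefore $-\frac12\|e\|_2^2-\langle e,f\rangle+\sigma\langle z,f\rangle$, and both claims follow.

For images, let $G_u=\{i\le n:p_a(x_i)>u\}$. Let $S_u$ be the smallest minimiser of $F_{1/2}$ for the data $f^{a,u}+\sigma z$, with the same noise for every $u$. For $S\subseteq\V$ write $S^\circ=S\cap\{1,\ldots,n\}$ and
\begin{displaymath}
\Phi_u(S)=J(S)+\tfrac12|S^\circ\triangle G_u|-\sigma\sum_{i\in S^\circ}z_i+\sigma\sum_{i\in G_u}z_i.
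\end{displaymath}
This differs from $F_{1/2}(S)$ by a term that does not involve $S$. Integrating over levels gives $H_a(g;z)=\int_0^1\Phi_u(\{g>u\})\,du$ for $g\in\mathcal{D}$. The sets $S_u$ decrease with $u$, so they are almost everywhere the level sets of $g^a_i=\int_0^1\one\{i\in S_u\}\,du$. Hence $g^a$ minimises $H_a$.

By Lemma~\ref{lemma:levels}, the estimate for $f=f^{a,u}$ has $|\hat f_i-f_i|\ge1/2$ on $S_u^\circ\triangle G_u$. This gives (\ref{eq:accurate}). The same lemma gives
\begin{displaymath}
\Phi_u(S_u)=\sum_{i\in S_u^\circ}(f_i-\hat f_i)+\tfrac12|S_u^\circ\triangle G_u|+\sigma\sum_{i\in G_u}z_i,
\end{displaymath}
so $|V(a)|\le2n\sqrt r$.

Now put $\theta=n^{-1/7}$ and $\Delta(a)=V(a+\theta)+V(a-\theta)-2V(a)$. By convexity, the slopes of $V$ on $[-3a_0/4,3a_0/4]$ are at most $Cn\sqrt r$ in modulus. The integral of $\Delta$ over $[-a_0/2,a_0/2]$ is at most $\theta^2$ times the increase in slope over the larger interval. We can therefore fix a non-random $a\in[-a_0/2,a_0/2]$ with
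\begin{equation}\label{eq:deltaupper}
\Delta(a)\le Cn\sqrt r\,\theta^2=C\sqrt\varepsilon\,n^{3/7}.
\end{equation}
It remains to bound $\Delta(a)$ from below.

\subsubsection{A perturbation that follows the noise}
Write $p^\pm=p_{a\pm\theta}$, $g^\pm=g^{a\pm\theta}$ and $\bar g=(g^++g^-)/2$. At the observations put
\begin{displaymath}
\bar e_i=\bar g_i-p_a(x_i),\qquad
e_i=\tfrac12\bigl(|g^+_i-p^+(x_i)|+|g^-_i-p^-(x_i)|\bigr),
\end{displaymath}
so that $|\bar e_i|\le e_i$. Let $h=n^{-4/7}$ for images and $h=n^{-2/7}$ for surfaces. In both cases $h/\theta\to0$.

Give $\mathbb{R}^2$ the norm $\|(\alpha,\beta)\|_*=(|\alpha|+|\beta|)/2$. Let $\mathbf p=(p^+,p^-)$ and $d(x,\xi)=\|\mathbf p(x)-\mathbf p(\xi)\|_*$. Consider
\begin{displaymath}
U=\{x:|x^{(1)}|\le1/5,\ 3/8\le P_0(x)\le5/8\}.
\end{displaymath}
If $\xi\in U$ and $d(x,\xi)<2h$, then $|p_a(x)-p_a(\xi)|<2h$, so $1/4\le P_0(x)\le3/4$. On this annulus $\chi=1$ and
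\begin{displaymath}
d(x,\xi)=\max\bigl\{|P_a(x)-P_a(\xi)|,\ \theta|x^{(1)}-\xi^{(1)}|\bigr\}.
\end{displaymath}
Moreover $4\le|\partial P_a/\partial x^{(2)}|\le8$ on the part of the annulus where $|x^{(1)}|\le1/4$. Integrating along vertical lines gives
\begin{equation}\label{eq:balls}
c\delta^2/\theta\le\mathrm{area}\{x\in\Omega:d(x,\xi)<\delta\}\le C\delta^2/\theta,
\qquad\xi\in U,\ 0<\delta\le2h.
\end{equation}

Suppose that $\xi_1,\ldots,\xi_m\in U$ are at mutual $d$-distance at least $2h$, and that $|\kappa_k|\le1$. These may all be random. The function
\begin{displaymath}
\Psi(\,\cdot\,)=\sum_{k=1}^m\kappa_k\bigl(h-\|\cdot-\,\mathbf p(\xi_k)\|_*\bigr)_+
\end{displaymath}
is a sum of cones on disjoint open balls, so it is $1$-Lipschitz for $\|\cdot\|_*$. Define $\psi_i=\Psi(g_i^+,g_i^-)$ at every vertex, including the dummy vertices, and $\psi_i^*=\Psi(\mathbf p(x_i))$ at the observations. Then (\ref{eq:lipschitz}) holds, and $|\psi_i-\psi_i^*|\le e_i$. Also $\bar g\pm\psi\in\mathcal{D}$, because $|\psi_i|\le h$, and $\psi_i\ne0$ only if $\bar g_i$ is within $h$ of some $p_a(\xi_k)\in[1/3,2/3]$.

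Let $z'$ have the same law as $z$ given the design. Then
\begin{displaymath}
2V(a)\le\E\{H_a(\bar g+\psi;z)+H_a(\bar g-\psi;z')\}.
\end{displaymath}
We subtract this from $V(a+\theta)+V(a-\theta)=\E\{H_{a+\theta}(g^+;z)+H_{a-\theta}(g^-;z)\}$. Using (\ref{eq:exchange}) and the convexity of $\rho$, we obtain
\begin{equation}\label{eq:deltalower}
\Delta(a)\ge\E\Bigl[\sigma\langle z-z',\psi-\bar e\rangle-\sum_{i=1}^n\bigl\{\rho(\bar e_i+\psi_i)+\rho(\bar e_i-\psi_i)-2\rho(\bar e_i)\bigr\}\Bigr].
\end{equation}

\subsubsection{Images}
Call $i$ \emph{isolated} if $x_i\in U$ and $d(x_j,x_i)\ge2h$ for every other observation $j$. Since $h^2/\theta=1/n$, this has probability at least $c$ by (\ref{eq:balls}). Let $I$ be the set of isolated $i$ with $1\le\sigma|z_i|\le2$, so that $\E|I|\ge cn$.

Take the points $x_i$, $i\in I$, as the centres, with coefficients $\mathrm{sign}(z_i)$. Then $\psi_i^*=h\,\mathrm{sign}(z_i)$ on $I$, and $\psi_i^*=0$ elsewhere. Obtain $z'$ from $z$ by reversing the signs on $I$, which preserves its law.

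The $i$th term of the sum in (\ref{eq:deltalower}) is at most $|\psi_i|\le|\psi_i^*|+e_i$. On $I$ we have $2\le\sigma|z_i-z_i'|\le4$. Therefore, by (\ref{eq:accurate}),
\begin{displaymath}
\Delta(a)\ge\E\bigl[2h|I|-8\|e\|_1-h|I|-\|e\|_1\bigr]\ge cnh-36nr=(c-36\varepsilon)n^{3/7}.
\end{displaymath}
Together with (\ref{eq:deltaupper}), this bounds $\varepsilon$ away from zero.

\subsubsection{Surfaces}
Now $\theta/h^2=n^{3/7}$. The balls of radius $2h$ about a maximal $2h$-separated subset of $U$ cover $U$. By (\ref{eq:balls}) we can therefore choose $m=\lfloor cn^{3/7}\rfloor$ non-random centres.

Let $\beta_k\in\mathbb{R}^n$ have entries $(h-d(x_i,\xi_k))_+$. These vectors have disjoint supports. The numbers of design points within $d$-distance $h/2$ and $h$ of $\xi_k$ are binomial, with means of order $nh^2/\theta=h^{-2}$. Hence $\E\|\beta_k\|_2\ge c$ and $\E\|\beta_k\|_2^2\le C$.

Take $\kappa_k=\kappa\,\mathrm{sign}\langle z,\beta_k\rangle$ with a constant $\kappa\in(0,1]$, so that $\psi^*=\sum_k\kappa_k\beta_k$. Let $\Pi$ be the orthogonal projection onto the span of the $\beta_k$, and put $z'=z-2\Pi z$. The sum in (\ref{eq:deltalower}) equals $\|\psi\|_2^2$, so
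\begin{align*}
\Delta(a)&\ge\E\bigl[2\sigma\langle z,\psi^*\rangle-4\sigma\|\Pi z\|_2\|e\|_2-2\|\psi^*\|_2^2-2\|e\|_2^2\bigr]\\
&\ge(c\kappa-C\kappa^2)m-4\sigma\sqrt{mnr}-2nr.
\end{align*}
For small $\kappa$ this is at least $(c-C\sqrt\varepsilon)n^{3/7}$. Comparison with (\ref{eq:deltaupper}) completes the proof. \hfill$\Box$

\subsection{Proof of Theorem~\ref{theorem:two}}
Since $R\ge L_{1/2}/4$, it is enough to bound $L_t$. Let $a$ be uniform on the disc $\{|a|\le a_0\}$, independently of everything else, and put $p_i=\bar P_a(x_i)$. Almost surely those $p_i$ that lie in $(0,1)$ are distinct.

Let $S_u=\{\hat f>t\}$ for the data $f^{a,u}+\sigma z$. By Lemma~\ref{lemma:levels} there are \emph{exit times} $\tau_i\in[0,1]$ such that $i\in S_u$ exactly when $u<\tau_i$. With $e_i=|\tau_i-p_i|$ we have
\begin{equation}\label{eq:exit}
\E\|e\|_1\le n\sup_{f\in\mathcal{B}_M}L_t(f).
\end{equation}
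Set $h=\kappa(nD)^{-1/2}$, where $\kappa\in(0,1]$ will be chosen last. Let $U_0=\{3/8\le P_0\le5/8\}$. We make three observations about a vertex $i$ with $x_i\in U_0$.

First, $\tau_i=p_i$ has conditional probability at most $\alpha:=\mathbb{P}(|\sigma z_1|\le1/2)<1$, given $a$ and the design. Indeed, on this event $i$ belongs to the level set when $y_i=1+\sigma z_i$ but not when $y_i=\sigma z_i$, the other data being $\one\{p_j>p_i\}+\sigma z_j$. Membership is monotone in $y_i$. So $\sigma z_i$ must lie in an interval of length one that is determined by the other data.

Secondly, if $0<\tau_i<1$ and $\tau_i\ne p_i$, then $i$ has a neighbour $j$ with $\tau_j=\tau_i$. This is because $i$ belongs to the smallest minimiser $S$ exactly when adding $i$ to $S\setminus\{i\}$ strictly reduces $F_t$. That depends only on $y_i$ and on which neighbours belong to $S$.

Thirdly, call $i$ \emph{crowded} if for some $\ell>0$
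\begin{displaymath}
\#\{j\ne i:|p_j-p_i|\le2h,\ |x_j-x_i|\le\ell\}>K_0(1+nh\ell).
\end{displaymath}
The points counted lie in the intersection of a disc of radius $\ell$ with an annulus of width at most $Ch$. Given $x_i$ and $a$, the count is thus binomial with mean at most $Cnh\ell$. Apply Chebyshev's inequality at $\ell=2^m/(nh)$, with threshold $K_02^{m-1}$, and sum over $m\ge0$. For large $K_0$ this shows that $i$ is crowded with probability at most $C/K_0^2$. Fix $K_0$, independently of $\kappa$, so that this is at most $(1-\alpha)/2$.

Let $I$ be the set of uncrowded $i$ with $x_i\in U_0$, $\tau_i\ne p_i$ and $e_i\le h$. The first and third observations give
\begin{equation}\label{eq:Ilower}
\E|I|\ge cn-\E\|e\|_1/h.
\end{equation}
By the second, we can assign each $i\in I$ to a neighbour with the same exit time. Let $k_j$ be the number assigned to $j$. The vertices $j$ with $e_j\ge k_jh$ account for at most $\|e\|_1/h$ members of $I$.

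Suppose instead that $e_j<k_jh$. Every $i$ assigned to $j$ then has $|p_i-p_j|\le2k_jh$. Let $i$ be one of the $\lceil k_j/2\rceil$ assigned vertices farthest from $x_j$. At least $k_j/2$ assigned vertices, counting $i$, lie within distance $2|x_i-x_j|$ of $x_i$, and their values of $p$ are within $2h$ of $p_i$. As $i$ is not crowded, $k_j/2\le1+K_0(1+2nh|x_i-x_j|)$. Consequently
\begin{equation}\label{eq:aligned}
|p_i-p_j|\le Ch(1+nh|x_i-x_j|).
\end{equation}
Let $N$ be the number of ordered adjacent pairs $(i,j)$ with $x_i\in U_0$ that satisfy (\ref{eq:aligned}). We have shown that
\begin{equation}\label{eq:Iupper}
|I|\le\|e\|_1/h+2N.
\end{equation}

To bound $\E N$, fix the design and hence the graph. For $x_i\in U_0$ and $\delta>0$, the probability over $a$ that $|p_i-p_j|\le\delta$ is at most $C\delta/|x_i-x_j|$. This is trivial for $\delta\ge1/32$. For smaller $\delta$ the event requires $1/4\le P_0(x_j)\le3/4$, and then $p_i-p_j$ is a constant plus $a\cdot(x_i-x_j)$. Thus
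\begin{displaymath}
\E N\le C\,\E\sum_{(i,j)\in\mathcal{E}}\Bigl(\frac h{|x_i-x_j|}+nh^2\Bigr).
\end{displaymath}
Put $\ell=(D/n)^{1/2}$. Edges longer than $\ell$ contribute at most $nD/\ell$ to $\sum|x_i-x_j|^{-1}$. All pairs at distance at most $\ell$, whether joined or not, contribute at most $2n^2\ell$ in expectation. So $\E N\le C(\kappa+\kappa^2)n$.

For small $\kappa$, (\ref{eq:Ilower}) and (\ref{eq:Iupper}) give $\E\|e\|_1\ge cnh$. The theorem follows from (\ref{eq:exit}). \hfill$\Box$

\subsection{Proof of Theorem~\ref{theorem:three}}
We work on one regular piece $G=\{b>0\}$, where the signal has the constant value $f_G$. Let $\V_G=\{i:x_i\in G\}$. For $A\subseteq\V_G$ define
\begin{displaymath}
X(A)=\bigl\{J(\V_G\setminus A)-J(\V_G)\bigr\}/\lambda.
\end{displaymath}
Given $\delta>0$, put $t=f_G-\delta$, $S=\{\hat f>t\}$ and $A_\delta=\V_G\setminus S$. We have $F_t(S)\le F_t(S\cup\V_G)$, while (\ref{eq:submodular}) gives $J(S\cup\V_G)-J(S)\le-\lambda X(A_\delta)$. Hence
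\begin{equation}\label{eq:basic}
\delta|A_\delta|+\lambda X(A_\delta)\le-\sigma\sum_{i\in A_\delta}z_i.
\end{equation}
We will bound $\E|A_\delta|$. By symmetry the same bound holds for the number of $i\in\V_G$ with $\hat f_i\ge f_G+\delta$.

\subsubsection{Tangential directions}
Write $s=Dh$ and $K=nhs$. Thus $K=1$ in part (a) and $K=(\log n)^2$ in part (b). Fix $\eta$ with $D^2h\le\eta\le1$. For $x\in G$ and each of the $D$ directions $v$, define
\begin{displaymath}
k(x)=\min\bigl\{D,\ 1+\sqrt{\eta b(x)/h}\bigr\},\qquad j_v(x)=D\,|v\cdot\nabla b(x)|.
\end{displaymath}
We call $v$ \emph{tangential} at $x$ if $j_v(x)\le k(x)$. Three geometric facts are needed.

\medskip\noindent
(G1) \emph{For $\varrho>0$ the area of $\{0<b\le\varrho\}$ is at most $C\varrho$. Also $\int_Gk\,e^{-ck}\,dx\le Ch/\eta$.}

For $\varrho\le1/(2M)$, cover $\Omega$ by squares of side $1/(10M)$. On any square that meets the set, one partial derivative of $b$ has modulus at least $1/(6M)$ throughout. This proves the first claim. It follows that $\{k\le\varrho\}$ has area at most $C\varrho^2h/\eta$ for $\varrho<D$. Since $D\ge(\log n)^2$ we have $De^{-cD}\le h$, and the second claim follows.

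\medskip\noindent
(G2) \emph{The number of directions with $j_v(x)\le\varrho$ is at least $\varrho/2$ if $1\le\varrho\le D$, and at most $C\varrho$ if $\varrho\ge k(x)$.}

Every direction within an angle $2\varrho/D$ of a line perpendicular to $\nabla b(x)$ qualifies, which gives the lower bound. The upper bound is clear from the equal spacing of the directions if $|\nabla b(x)|\ge1/(2M)$. Otherwise $b(x)\ge1/(2M)$, and then $k(x)\ge cD$ because $\eta/h\ge D^2$.

\medskip\noindent
(G3) \emph{Let $v$ be tangential at $x$, with $k=k(x)\ge8$. Suppose that the components of $x'-x$ along and across $v$ have modulus at most $ks/(8\eta)$ and $kh/(8\eta)$. Then}
\begin{displaymath}
x'\in G,\qquad2k/3\le k(x')\le2k,\qquad|j_v(x')-j_v(x)|\le k/4.
\end{displaymath}

Indeed $|x'-x|\le k/(4D)\le1/4$, which gives the last claim. Taylor's formula and $s^2\le\eta h$ give $|b(x')-b(x)|\le k^2h/(4\eta)$. Since $b(x)\ge9k^2h/(16\eta)$, the ratio $b(x')/b(x)$ lies in $[5/9,13/9]$. This gives the other two claims.

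\subsubsection{A lower bound for the cut}
A \emph{segment} of $A\subseteq\V_G$ is a maximal sequence of consecutive vertices of a chain that all lie in $A$. The segments of $\V_G$ itself are called \emph{runs}. A segment is \emph{tangential} if the direction of its chain is tangential at one or more of its vertices. Let $T(A)$ count the tangential segments of $A$ over all chains.

\begin{lemma}\label{lemma:cut}
There is a random variable $W\ge0$, determined by the design, such that
\begin{displaymath}
X(A)\ge2T(A)-C_1\eta|A|-W\quad\mbox{for all }A\subseteq\V_G,
\end{displaymath}
where $C_1$ depends only on $M$, and
\begin{displaymath}
\E W\le Cnh\Bigl\{\frac1\eta+\sum_{m=1}^D\Bigl(\frac Km\Bigr)^q\Bigr\}.
\end{displaymath}
\end{lemma}

\noindent\emph{Proof.}
Suppose that $v$ is tangential at $x_i$, and write $k=k(x_i)$. Consider the two rectangles of length $ks/(8\eta)$ in the strip, immediately before and after $x_i$. Call $(i,v)$ \emph{shielded} if $k\ge8$ and the chain through $i$ has at least $k/(256\eta)$ vertices in each rectangle.

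For $k\ge8$ the rectangles lie in $G$, by (G3). Given $x_i$, each contains a binomial number of design points with mean at least $k/(32\eta)$, and the chain takes every $q$th one. So $(i,v)$ is unshielded with conditional probability at most $Ce^{-ck}$. Let $W_1$ count the unshielded tangential pairs. By (G1) and (G2), $\E W_1\le Cnh/\eta$.

Each end of a segment of $A$ contributes $+1$ to $X(A)$ if the next vertex of the chain lies in $G$. Otherwise it is an end of a run, and contributes $0$ or $-1$. A tangential segment therefore contributes $2$, unless it reaches an end of its run, in which case it contributes at least $-2$. Any other segment contributes at least $0$, unless it is a whole run, in which case it contributes at least $-2$.

We next count the tangential segments that reach an end of their run. At most $W_1$ of them contain an unshielded tangential pair. Give every pair $(i,v)$ the mass $\one\{j_v(x_i)\le4k(x_i)\}/k(x_i)$. By (G2), the pairs with $i\in A$ have total mass at most $C|A|$. A segment that contains a shielded pair and reaches an end of its run contains all vertices of the chain in one of the two rectangles. By (G3) each of these has mass at least $1/(2k)$, so the segment has mass at least $1/(512\eta)$. There are thus at most $C\eta|A|$ such segments. This proves the inequality with $W=4W_1+2W_2$, where $W_2$ counts the runs that are not tangential.

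To bound $\E W_2$, take such a run, with direction $v$, and let $i$ be a vertex of it at which $b$ is largest. Then $j=j_v(x_i)>k(x_i)$. Orient $v$ so that $v\cdot\nabla b(x_i)>0$. Let $x'$ lie in the strip, a distance $\ell\in[0,js/2]$ further along $v$. Since $Ds\le1$, Taylor's formula gives
\begin{displaymath}
b(x')\ge b(x_i)+\frac{\ell j}{2D}-\frac h2.
\end{displaymath}
Thus $b>b(x_i)$ on the \emph{far} rectangle $s/j<\ell\le js/2$. If that rectangle contains $q$ design points, then it contains a vertex of the chain, and this vertex cannot belong to the run. So the chain leaves $G$ in the \emph{near} rectangle $0<\ell\le s/j$. That requires $b(x_i)\le h$ and at least $q$ design points in the near rectangle.

Given $x_i$, the pair $(i,v)$ therefore arises from such a run with probability at most
\begin{displaymath}
Ce^{-cj}+\one\{b(x_i)\le h\}(K/j)^q.
\end{displaymath}
By (G2), the $m$th smallest of the values $j_v(x_i)$ exceeding $k(x_i)$ is at least $cm$. The sum of these probabilities over $v$ is hence at most $Ce^{-ck(x_i)}+C\one\{b(x_i)\le h\}\sum_{m\le D}(K/m)^q$. Summing over $i$ and using (G1) completes the proof. \hfill$\Box$

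\subsubsection{Part (a)}
Take $\eta=1$, which is allowed because $D\le n^{1/3}$. Take $\lambda=1/(8C_1)$ and $A=A_{1/2}$. With $\zeta_i=-\sigma z_i-1/8$, inequality (\ref{eq:basic}) and Lemma~\ref{lemma:cut} give
\begin{equation}\label{eq:parta}
\tfrac14|A|\le\lambda W+\sum_{i\in A}\zeta_i-2\lambda T(A).
\end{equation}

Share each $\zeta_i$ equally among the directions that are tangential at $x_i$. The shares $\omega_{i,v}$ vanish for other directions, sum to one, and are at most $2/k(x_i)$ by (G2). Then $\sum_{i\in A}\zeta_i$ is the sum, over the tangential segments of $A$, of their totals $\sum\omega_{i,v}\zeta_i$.

For a tangential pair $(i,v)$, consider the intervals of its chain that contain $i$ and contain no vertex $i'$ with $\omega_{i',v}>0$ and $k(x_{i'})<k(x_i)$. Let $Z_{i,v}$ be the largest total of such an interval. In every tangential segment choose a tangential pair with the smallest $k$. This shows that
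\begin{displaymath}
\sum_{i\in A}\zeta_i-2\lambda T(A)\le\sum_{(i,v)\ \mathrm{tangential}}(Z_{i,v}-2\lambda)_+.
\end{displaymath}

Condition on the design and put $\mu=k(x_i)/(8\sigma^2)$. Every share $\omega$ in the intervals considered is at most $2/k(x_i)$, so
\begin{displaymath}
\E e^{\mu\omega\zeta_1}=\exp(\mu^2\omega^2\sigma^2/2-\mu\omega/8)\le1.
\end{displaymath}
The maximal inequality for non-negative supermartingales, applied on both sides of $i$, gives $\mathbb{P}(Z_{i,v}>\varrho)\le2e^{-\mu\varrho/2}$. Hence $\E(Z_{i,v}-2\lambda)_+\le Ce^{-ck(x_i)}$ given the design.

By (G1) and (G2), the sum over tangential pairs has expectation at most $Cnh$. Since $K=1$ and $q=2$, we also have $\E W\le Cnh$. So (\ref{eq:parta}) gives $\E|A|\le Cnh$. Summing over the pieces and over both signs of the error proves part (a).

\subsubsection{Part (b)}
Smaller errors require us to average the noise over two-dimensional blocks. We use the following result of H\"utter and Rigollet (2016). For $\ell\ge2$, every column of the Moore--Penrose inverse of the incidence matrix of the $\ell\times\ell$ grid has Euclidean norm at most $C\sqrt{\log\ell}$. Denote these columns by $\gamma_e$, one for each grid edge $e$. For arrays $Z$ and $\varphi$ on the grid, with $\bar\varphi$ the mean of $\varphi$ and $\mathrm{TV}(\varphi)$ the sum of its absolute differences along grid edges, we then have
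\begin{equation}\label{eq:grid}
|\langle Z,\varphi-\bar\varphi\rangle|\le\mathrm{TV}(\varphi)\max_e|\langle Z,\gamma_e\rangle|.
\end{equation}
For $\ell=1$ the left side is zero.

\begin{lemma}\label{lemma:noise}
In the setting of part (b), let $W_3=\#\{i\in\V_G:k(x_i)<16\}$. With probability at least $1-n^{-3}$,
\begin{displaymath}
\Bigl|\sum_{i\in A}z_i\Bigr|\le C(\log n)^{5/2}\bigl\{T(A)+\eta|A|+W_3\bigr\}\quad\mbox{for all }A\subseteq\V_G.
\end{displaymath}
\end{lemma}

\noindent\emph{Proof.}
For each direction $v$, let $v'$ be the next one, taking directions modulo $\pi$. The strips for $v$ and $v'$ intersect in rhombi of area $h^2/\sin(\pi/D)$, which is of order $K/n$. We call them \emph{cells}, and group them into \emph{blocks} of $\ell\times\ell$ cells, where $\ell=\lceil1/\eta\rceil$. A block extends at most $2s/\eta$ along $v$ and $2h/\eta$ across it. Since $K=(\log n)^2$, with probability at least $1-n^{-4}$ every cell inside $\Omega$ contains between $1$ and $CK$ design points. Assume that this holds.

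If $k(x_i)\ge16$, share $z_i$ equally among the directions with $j_v(x_i)\le k(x_i)/4$. The shares $\omega_{i,v}$ are at most $8/k(x_i)$, and all other shares are zero. Call a block $B$ of the pair $(v,v')$ \emph{active} if it contains a point $x_i$ with $\omega_{i,v}>0$, and put $k_B=k(x_i)$ for one such point. By (G3), an active block lies in $G$, and throughout it
\begin{displaymath}
2k_B/3\le k\le2k_B,\qquad j_v\le k_B/2,\qquad j_{v'}\le j_v+\pi/2\le2k_B/3.
\end{displaymath}
So both $v$ and $v'$ are tangential at every point of $B$.

List the design points in each row and each column of $B$ in the order of their chain. Let $t_B$ be the total number of times that $\one_A$ changes along these lists. At each change a tangential segment of $A$ ends, at a position along the strip that lies within the span of that row or column. A position along a strip lies within the span of a bounded number of its cells, and hence of a bounded number of blocks. Summing over the active blocks of all directions, we get
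\begin{equation}\label{eq:changes}
\sum_Bt_B\le CT(A).
\end{equation}

Choose one design point in each cell of $B$, and let $\varphi$ be the array of values of $\one_A$ at these points. If $\one_A$ is not constant on a cell, or on two adjacent cells, then there is a change within their span. Therefore $\mathrm{TV}(\varphi)\le Ct_B$, and at most $CKt_B$ points of $B$ disagree with the value of $\varphi$ on their cell. Also $\bar\varphi\le|A\cap B|/\ell^2$.

Let $Z$ be the array of cell totals of $\omega_{i,v}z_i$. Given the design, its entries are independent centred Gaussian variables with variances at most $CK/k_B^2$. Only polynomially many Gaussian variables are involved, and none depends on $A$. So, with probability at least $1-n^{-4}$, we have $\max_i|z_i|\le C\sqrt{\log n}$ and, in every active block,
\begin{displaymath}
\max_e|\langle Z,\gamma_e\rangle|\le C\sqrt K\log n,\qquad
|\langle Z,\one\rangle|\le C\ell\sqrt{K\log n}/k_B.
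\end{displaymath}
Writing $\one_A=(\one_A-\varphi)+(\varphi-\bar\varphi)+\bar\varphi$ and using (\ref{eq:grid}), we find
\begin{displaymath}
\Bigl|\sum_{i\in A\cap B}\omega_{i,v}z_i\Bigr|\le C(\log n)^{5/2}\bigl\{t_B+\eta|A\cap B|/k_B\bigr\}.
\end{displaymath}
By (G2), a point $x_i$ lies in at most $Ck(x_i)$ active blocks, and each has $k_B\ge k(x_i)/2$. Hence $\sum_B|A\cap B|/k_B\le C|A|$. We sum over the blocks, use (\ref{eq:changes}), and bound the terms with $k(x_i)<16$ by $W_3\max_i|z_i|$. \hfill$\Box$

\medskip
Put $C_2=2(C_1+1)$ and $\delta_0=C_2\lambda D^2h$, which is less than one. For $\delta_0\le\delta\le\log n$ take $\eta=\delta/(C_2\lambda)$, so that $D^2h\le\eta\le1$. Since $\lambda=(\log n)^3$, on the event of Lemma~\ref{lemma:noise} the right side of (\ref{eq:basic}) is at most $\lambda\{T(A_\delta)+\eta|A_\delta|+W_3\}$. Lemma~\ref{lemma:cut} then gives
\begin{displaymath}
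\tfrac12\delta|A_\delta|\le\lambda(W+W_3).
\end{displaymath}
By (G1), $\E W_3\le Cnh/\eta$. Also $\sum_{m\le D}K/m\le C\lambda$. Therefore
\begin{displaymath}
\frac1n\E|A_\delta|\le C\lambda^2h\,(\delta^{-2}+\delta^{-1})+n^{-3}.
\end{displaymath}

The estimate lies within the range of the data, so no error exceeds $1+\sigma\max_i|z_i|$. Errors larger than $\log n$ thus contribute at most $1/n$ to $R(f)$. We sum the last display over the pieces and both signs, multiply by $2\delta$, and integrate over $[\delta_0,\log n]$. This gives
\begin{displaymath}
R(f)\le\delta_0^2+C\lambda^2h\log n\le C(\log n)^8\bigl\{D^3/n+(nD)^{-1/2}\bigr\}.
\end{displaymath}
Finally, $D^3/n\le(nD)^{-1/2}$ because $D\le n^{1/7}$. \hfill$\Box$

\subsection{Proof of Corollary~\ref{corollary:one}}
The upper bounds follow from Theorem~\ref{theorem:three}, using $\min\{D,\lfloor n^{1/7}\rfloor\}$ directions for $R^*$ and $\min\{D,\lfloor n^{1/3}\rfloor\}$ for $L^*$. Theorems~\ref{theorem:one} and~\ref{theorem:two} give all the lower bounds except $L^*\ge cn^{-2/3}$.

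That bound holds for every estimator, by the argument of Korostelev and Tsybakov (1993). Along the circle $\{P_0=1/2\}$ place $m=\lfloor n^{1/3}\rfloor$ disjoint smooth bumps, of width of order $1/m$ and height a small multiple of $1/m^2$. Add each to the enclosed disc independently with probability $1/2$. All the resulting images belong to $\mathcal{B}_M$.

A bump has area of order $1/n$, so with probability at least $c$ it contains exactly one design point. The label of that point then has to be inferred from a single Gaussian observation, and is wrong with probability at least $\mathbb{P}(\sigma z_1>1/2)$. The expected proportion of errors is thus at least $cm/n\ge cn^{-2/3}$. \hfill$\Box$

\section*{References}
\begin{description}
\item Arias-Castro, E., Salmon, J., and Willett, R. (2012), ``Oracle Inequalities and Minimax Rates for Nonlocal Means and Related Adaptive Kernel-Based Methods,'' \emph{SIAM Journal on Imaging Sciences}, \textbf{5}, 944--992.
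\item Boykov, Y., and Kolmogorov, V. (2003), ``Computing Geodesics and Minimal Surfaces via Graph Cuts,'' in \emph{Proceedings of the Ninth IEEE International Conference on Computer Vision}, pp.\ 26--33.
\item Cand\`es, E. J., and Donoho, D. L. (2004), ``New Tight Frames of Curvelets and Optimal Representations of Objects With Piecewise $C^2$ Singularities,'' \emph{Communications on Pure and Applied Mathematics}, \textbf{57}, 219--266.
\item Chambolle, A., and Darbon, J. (2009), ``On Total Variation Minimization and Surface Evolution Using Parametric Maximum Flows,'' \emph{International Journal of Computer Vision}, \textbf{84}, 288--307.
\item Chan, T. F., and Esedo\=glu, S. (2005), ``Aspects of Total Variation Regularized $L^1$ Function Approximation,'' \emph{SIAM Journal on Applied Mathematics}, \textbf{65}, 1817--1837.
\item Chatterjee, S., and Goswami, S. (2021), ``New Risk Bounds for 2D Total Variation Denoising,'' \emph{IEEE Transactions on Information Theory}, \textbf{67}, 4060--4091.
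\item Davies, P. L., and Kovac, A. (2001), ``Local Extremes, Runs, Strings and Multiresolution,'' \emph{The Annals of Statistics}, \textbf{29}, 1--65.
\item Donoho, D. L. (1999), ``Wedgelets: Nearly Minimax Estimation of Edges,'' \emph{The Annals of Statistics}, \textbf{27}, 859--897.
\item Hu, A. J., Green, A., and Tibshirani, R. J. (2022), ``The Voronoigram: Minimax Estimation of Bounded Variation Functions From Scattered Data,'' arXiv:2212.14514.
\item H\"utter, J.-C., and Rigollet, P. (2016), ``Optimal Rates for Total Variation Denoising,'' in \emph{Proceedings of the 29th Conference on Learning Theory}, arXiv:1603.09388.
\item Imry, Y., and Ma, S.-K. (1975), ``Random-Field Instability of the Ordered State of Continuous Symmetry,'' \emph{Physical Review Letters}, \textbf{35}, 1399--1401.
\item Korostelev, A. P., and Tsybakov, A. B. (1993), \emph{Minimax Theory of Image Reconstruction}, New York: Springer-Verlag.
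\item Kovac, A., and Smith, A. D. A. C. (2009), ``Regression on a Graph,'' arXiv:0911.1928.
\item Madrid Padilla, O. H., Sharpnack, J., Chen, Y., and Witten, D. M. (2020), ``Adaptive Nonparametric Regression With the $K$-Nearest Neighbour Fused Lasso,'' \emph{Biometrika}, \textbf{107}, 293--310.
\item Maleki, A., Narayan, M., and Baraniuk, R. G. (2013), ``Anisotropic Nonlocal Means Denoising,'' \emph{Applied and Computational Harmonic Analysis}, \textbf{35}, 452--482.
\item Pfister, C.-E. (1981), ``On the Symmetry of the Gibbs States in Two Dimensional Lattice Systems,'' \emph{Communications in Mathematical Physics}, \textbf{79}, 181--188.
\item Rudin, L. I., Osher, S., and Fatemi, E. (1992), ``Nonlinear Total Variation Based Noise Removal Algorithms,'' \emph{Physica D}, \textbf{60}, 259--268.
\item Sadhanala, V., Wang, Y.-X., and Tibshirani, R. J. (2016), ``Total Variation Classes Beyond 1d: Minimax Rates, and the Limitations of Linear Smoothers,'' in \emph{Advances in Neural Information Processing Systems 29}, arXiv:1605.08400.
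\item Stone, C. J. (1982), ``Optimal Global Rates of Convergence for Nonparametric Regression,'' \emph{The Annals of Statistics}, \textbf{10}, 1040--1053.
\item Zhang, T. (2026), ``Elementwise Error, Risk, and Level-Set Geometry for Two-Dimensional Total Variation Denoising,'' arXiv:2611.40270.
\end{description}

\end{document}
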